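# EdgeTracker: A Near-Optimal Õ(√I)-Competitive Randomized Algorithm for Edge DNN Inference Serving with Polynomially Bounded Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge server shared by many applications must decide online how many instances of each DNN model to run, and which model and configuration serve each request. We determine how the optimal competitive ratio of this problem grows with the number $I$ of applications. We use the formulation of Zhao *et al.*, with integer instances, hard capacities, average latency constraints and arbitrary time-varying prices. For $J$ models and a static profile of numerical range $\Delta$, we give a randomized algorithm that is $O(\sqrt I\log^{17}(2IJ\Delta))$-competitive against an oblivious adversary. It violates no constraint, and its ratio does not depend on the horizon, demands or prices. A lower bound of $\Omega(\sqrt I)$ holds already for $J=I$ and $\Delta=1$. Thus the worst-case ratio is $\widetilde\Theta(\sqrt I)$ when $J$ and $\Delta$ are polynomial in $I$. The dependence on $\Delta$ cannot be removed: for exponentially large $\Delta$ and polynomial $J$, we prove a lower bound of $I/\operatorname{polylog}I$. The results are information-theoretic, and the algorithm does not run in polynomial time.

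**Index Terms**—Edge intelligence, DNN inference serving, switching cost, competitive analysis

## 1 Introduction

Model sharing makes edge inference economical. One instance can serve several applications, and each application can spread its requests over several models and input configurations. Launching an instance is costly, however, and must be decided without knowing later demands or prices. Zhao *et al.* [1] formulated this problem and proposed the online framework EdgeAdaptor.

Their competitive ratio depends on ratios of prices and on the smallest positive value in the algorithm's own fractional solution. It therefore leaves open the question behind serving *at scale*: how much must an online operator lose as the number of applications grows?

Two difficulties stand in the way. First, hard capacities let $I$ applications generate exponentially many covering constraints over time. Independent rounding pays for this through a union bound, with a factor that is linear in $I$ or grows with the horizon. Second, a slow model may be usable only together with a fast one, because latency is constrained on average. Models can thus be complements as well as substitutes.

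We address both difficulties with an algorithm called EdgeTracker. Duality shows that each application ranks the instances in only polylogarithmically many ways. A reserve that oversamples a forecast by about $\sqrt I$ can then replace everything except the instances near the front of these rankings. The remainder amounts to about $\sqrt I$ bundles of each size, which a multi-scale learner can track.

Our contributions are as follows.

- We give a randomized $O(\sqrt I\log^{17}(2IJ\Delta))$-competitive algorithm for the problem of [1], with positive launch costs and no resource augmentation (Theorem 3). The range $\Delta$ is defined in Section 3.2. Time and memory are unrestricted.
- We show that every randomized algorithm has ratio $\Omega(\sqrt I)$, even when $J=I$ and $\Delta=1$ (Theorem 4).
- We show that exponentially large $\Delta$ raises the lower bound to $I/\operatorname{polylog}I$, with polynomially many models (Theorem 5). The proof combines the average latency constraint with locally decodable codes.

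Section 2 discusses earlier work, and Section 3 states the problem. Sections 4 and 5 present and analyze the algorithm. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

EdgeAdaptor [1] combines regularization [2] with dependent rounding. For a single workload and $J$ server types, Albers and Quedenfeld [3] give a deterministic $(2J+1+\epsilon)$-competitive algorithm. Every metrical task system with $N$ states has a randomized $O(\log^2N)$-competitive algorithm [4]. That result applies here, but gives a bound quadratic in $J$. Guarantees for online set cover [5] and submodular cover [6] grow with the logarithm of the number of constraints. We know of no published bound for the problem of [1] that is sublinear in $I$ and $J$ and independent of the input sequence.

The closest results concern online set cover with $V$ sets. Korman [7] obtained the ratio $\widetilde O(\sqrt V)$, and Doron-Arad and Naor [8] proved a lower bound of $\Omega(\sqrt V)$. Levin [9] gives lower bounds for other parameter ranges. Our upper bound differs in three respects. The square root is of the number of applications, while the catalog enters only logarithmically. Instances are rented at changing prices and can be released. Finally, requests compete for capacity and are coupled by latency.

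Several ingredients are borrowed. Nested exponential weights follow Coester and Lee [10], and restoring old weights is related to mixing past posteriors [11]. We also use multiplicative doubling [5] and the separate treatment of large coordinates from knapsack-cover rounding [12]. Theorem 4 is a reduction from [8]. Theorem 5 combines the forcing batches and union-expanding families of [8] with standard Reed–Muller decoding [13].

## 3 System Model and Problem Formulation

### 3.1 Overview of the Serving System

There are $I$ applications, $J$ models and $K$ configurations. Model $j$ has at most $E_j$ instances, each with capacity $e_j>0$ and launch cost $s_j>0$. Serving a request of application $i$ on model $j$ in configuration $k$ takes work $f_{jk}>0$ and latency $d_{jk}$, and incurs a weighted accuracy loss $a_{ijk}\ge0$. Outsourcing it costs $c_i\ge0$. The average edge latency of application $i$ must not exceed $L_i$. These data form the *profile*, which is known in advance.

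In slot $t$, the algorithm observes demands $A_i(t)\ge0$ and prices $b_j(t)\ge0$. It then chooses instance counts $y_j(t)\in\{0,\dots,E_j\}$ and routes the requests. Initially $y(0)=0$.

### 3.2 Problem Formulation

For real $y\ge0$, the best routing has *service cost*

$$
\begin{aligned}
g_t(y)=\min_{x\ge0}\ &\sum_{i,j,k}a_{ijk}x_{ijk}+\sum_i c_i\Big(A_i(t)-\sum_{j,k}x_{ijk}\Big)\\
\text{s.t. }&\sum_{j,k}x_{ijk}\le A_i(t),\qquad \sum_{j,k}(d_{jk}-L_i)x_{ijk}\le0\quad\forall i,\\
&\sum_{i,k}f_{jk}x_{ijk}\le e_jy_j\quad\forall j.
\end{aligned}\tag{1}
$$

The problem of [1] is

$$
\mathsf P:\quad\min\ \sum_t\Big(g_t(y(t))+\sum_jb_j(t)y_j(t)+\sum_js_j[y_j(t)-y_j(t-1)]^+\Big).
$$

An algorithm is $C$-competitive if, on every fixed input sequence, its expected cost is at most $C\cdot\mathrm{OPT}$ plus a constant depending only on the profile.

The *range* $\Delta$ is the largest of $\max_jE_j$ and the max-to-min ratios within each of three families: the $s_j$, the $e_j/f_{jk}$, and the positive $a_{ijk}$. Put $B=\lceil\log_2(2IJ\Delta)\rceil$.

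### 3.3 Chain Structure

Round every $s_j$ and every positive $a_{ijk}$ up to a power of two. This loses a factor of at most two in the ratio.

Treat each potential instance as a separate *item* $u$, whose *class* is its launch cost $s_u$. There are $U\le J\Delta$ items. We identify sets with indicator vectors, write $y(R)=\sum_{u\in R}y_u$, and evaluate $g_t$ on item vectors by summing within each model.

For each application $i$, loss value $a$, power of two $\phi$ and class $w$, form a *chain*. It contains the class-$w$ items whose model $j$ has a configuration $k$ with $a_{ijk}=a$ and $\phi\le e_j/f_{jk}<2\phi$. The items are sorted increasingly by the least latency of such a configuration.

There are $n=O(IB^3)$ nonempty chains and at most $nU$ nonempty prefixes. A *region* is a union of prefixes of distinct chains.

**Lemma 1.** *Let $H$ be a set of items and $y,y'\ge0$. Suppose that $y\ge y'$ on $H$, and that $y(R\setminus H)\ge2y'(R\setminus H)$ for every region $R$. Then $g_t(y)\le g_t(y')$ for all demands. Moreover, $g_t$ is convex and nonincreasing.*

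*Proof.* Linear programming duality gives

$$
g_t(y)=\max_{\pi\le c,\ \gamma\ge0}\Big(\sum_iA_i(t)\pi_i-\sum_u\beta_uy_u\Big),
$$

where, for an item $u$ of model $j$,

$$
\beta_u=\max_{i,k}\frac{e_j}{f_{jk}}\big[\pi_i-a_{ijk}-\gamma_i(d_{jk}-L_i)\big]^+.
$$

This proves the last assertion. Define $\tilde\beta$ by rounding each $e_j/f_{jk}$ down to a power of two, so that $\tilde\beta\le\beta\le2\tilde\beta$. Since $\gamma\ge0$, each level set $\{u:\tilde\beta_u>\lambda\}$ is a region. Integrating the hypothesis over $\lambda\ge0$ gives

$$
\sum_{u\notin H}\beta_uy_u\ge\sum_{u\notin H}\tilde\beta_uy_u\ge2\sum_{u\notin H}\tilde\beta_uy'_u\ge\sum_{u\notin H}\beta_uy'_u .
$$

Adding the items of $H$ and maximizing over $(\pi,\gamma)$ completes the proof. □

## 4 Online Algorithm Design

EdgeTracker has a deterministic learning part and a randomized rounding part. Both work with *layers*. A layer is a pair $(w,\mu)$, where $w$ is a class and $\mu\le U$ is a power of two, at least one, representing a bundle size. Its *temperature* is $w\mu$. Number the $m=O(B^2)$ layers so that their temperatures satisfy $\tau_1\le\dots\le\tau_m$, and set $1/\tau_{m+1}=0$.

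**TABLE 1. Main Parameters**

| Notation | Role |
|---|---|
| $\eta=\min_u s_u/10$ | largest loss in one step |
| $\delta=1/(4m)$ | rollback weight |
| $\rho=8m$ | covering slack |
| $q_{\rm hi}=1/(100\rho\sqrt n)$, $q_{\rm lo}=q_{\rm hi}/(40U^2)$ | forecast thresholds |
| $\kappa=8m\sqrt n$ | bundles tracked per layer |
| $\Lambda=C_0B$, for a large integer constant $C_0$ | confidence level |
| $r=16\rho m\Lambda$, $\alpha=16\rho r\Lambda$ | number of particles, sampling factor |

### 4.1 Steps and Leases

Split each slot into equal *steps*, dividing its service cost and prices equally among them. Use enough steps that $g_t(0)\le\eta$ and $b_u(t)\le s_u$ in each. From now on, $t$ indexes steps.

In the actual slot, we use whichever of its step decisions has the least service plus operating cost, and route by (1). By the triangle inequality, this does not increase our cost. Splitting does not increase OPT either.

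For each item, cut time into *leases*. A lease ends after the first step at which the prices accumulated in it reach $s_u$. Holding the item throughout a lease therefore costs at most $2s_u$.

### 4.2 Learning with Rollback

A *label* of layer $(w,\mu)$ is a vector $v\in[0,1]^U$ supported on class $w$. A *boost* on a set replaces $v_u$ by $\min\{1,2v_u+1/U\}$ for each class-$w$ item in the set.

A *random boost* is drawn as follows. Choose $h\in\{1,\dots,n\}$, each value with probability at least $2^{-h}$. Choose $h$ nonempty prefixes and a number $o\in\{0,\dots,U\}$ uniformly and independently. Boost on those items in the union of the prefixes that are among the $o$ items with the oldest current leases.

A *learner* of height zero is a leaf. A learner of height $l$ has a list of entries, a frozen *snapshot* of that list, and a clock. Each entry consists of a weight, a label of layer $l$, and a learner of height $l-1$. The weights sum to one. Initially each list and snapshot has a single entry with label zero, and all clocks are zero.

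We maintain one learner of height $m$. Choosing entries by weight from the top down produces a random *path*, with labels $(v_1,\dots,v_m)$.

The learner runs in continuous time $\sigma$ on a loss $\ell(v_1,\dots,v_m)\in[0,\eta]$. The *mean loss* $\bar\ell$ of a sub-learner is the expected loss of a path conditioned on reaching it. At height $l$, the clock and each entry weight $p$ evolve by

$$
\frac{d\,\mathrm{clock}}{d\sigma}=\bar\ell,\qquad \frac{dp}{d\sigma}=p\,\frac{\bar\ell-\bar\ell_{\rm child}}{\tau_l}.\tag{2}
$$

When the clock reaches $\tau_l$, the learner *ticks*:

1. It multiplies all current weights by $1-\delta$.
2. For each snapshot entry and each outcome of a random boost, it adds a copy of the entry with the boosted label. The copy's weight is $\delta$ times the snapshot weight times the probability of the outcome.
3. It takes a new snapshot and resets its clock.

Simultaneous ticks are processed from the bottom up. Losses are bounded, so induction on the height shows that all lists stay finite.

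### 4.3 Forecast and Reserve

For a path, let $V_u=\sum_lv_{l,u}$. Each item has a *forecast* $q_u$, which starts each lease at $q_{\rm lo}$. The item is *dormant* if $q_u<2q_{\rm lo}$, *heavy* if $q_u\ge q_{\rm hi}$, and *light* otherwise. Let $H$ be the set of heavy items. The *reserve* is $\xi_u=\sqrt n\,q_u$ on light items and zero elsewhere.

For each $\mu$, start from $\xi$ and process the chains in a fixed order. Each chain removes the first $\mu$ units of mass that remain along it, or all of it if less remains. Call the final remainder $\xi^\mu$, and put

$$
\theta^\mu_u=\begin{cases}1-\xi^\mu_u/\xi_u&u\text{ light},\\1&u\text{ dormant},\\0&u\text{ heavy}.\end{cases}
$$

The *coverage vector* of a path is

$$
z_u=\xi_u+\sum_{l=(w,\mu)}\theta_u^\mu v_{l,u}.
$$

The path *covers* a set $Y$ disjoint from $H$ if $|Y\cap R|\le\rho z(R)$ for every region $R$. Its *service loss* is

$$
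\ell_t=\min\{g_t(H\cup Y):\text{the path covers }Y\}.\tag{3}
$$

**Algorithm 1. Learning with Rollback and Reserve (LRR).** In each step $t$:

1. While some non-heavy item has $\mathbb E V_u>q_u$, perform a *penalty round*. Run the learner for unit time on the loss $\eta V_u/m$, and multiply $q_u$ by $1+\eta/(ms_u)$.
2. Obtain the decision for this step from Algorithm 2.
3. Run the learner for unit time on (3).
4. For each lease that ends, reset its forecast. Also *erase* its coordinate, setting it to zero in every label, including those in snapshots.

The loop terminates because forecasts grow geometrically. In line 2, every non-heavy item satisfies

$$
\mathbb EV_u\le q_u.\tag{4}
$$

### 4.4 Rounding by Particles

We simulate $r$ independent *particles*, each occupying a path. A particle whose path has loss $\ell$ redraws its path from its height-$l$ learner downward at rate $\ell\cdot(1/\tau_l-1/\tau_{l+1})$. When that learner ticks, the particle redraws from the newly added entries with probability $\delta$. Both events are called *jumps of height $l$*.

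For a particle and a layer $l=(w,\mu)$, let $\tilde v_{l,u}=\theta^\mu_uv_{l,u}$ on light items and zero elsewhere. Let $\hat v_l$ be $\tilde v_l$ scaled down, if necessary, to total mass $\kappa\mu$. The particle is *usable* if no layer needs scaling and $V_u=0$ on all dormant items. A usable particle has $z=\xi+\sum_l\hat v_l$.

Draw independent uniform thresholds $\zeta_u\in(0,1]$ once. Define

$$
\psi=\xi+\frac2r\sum_{\text{particles}}\sum_l\hat v_l,\qquad Q=H\cup\{u:\zeta_u\le\alpha\psi_u\}.
$$

The state is *safe* if there is a set $G$ of at least $r/2$ usable particles with the following property. For all sets $Y_a$ covered by the respective particles $a\in G$, and all regions $R$,

$$
|(Q\cap R)\setminus H|\ge\frac2{|G|}\sum_{a\in G}|Y_a\cap R|.\tag{5}
$$

Safety does not depend on the current demand.

**Algorithm 2. Rounding by Particles (RBP).** Output $Q$ if the state is safe. Otherwise output the state of a fallback algorithm.

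The fallback is the algorithm of [4] on the $2^U$ item sets, run throughout with independent coins. It is $O(U^2)$-competitive, since launch costs differ by an additive constant from movement in the metric $\frac12\sum_us_u|y_u-y'_u|$.

## 5 Performance Analysis

### 5.1 The Basic Idea

Let $\mathcal L$ be the integral of the top learner's mean loss, including penalty rounds. It is determined by the input. We prove

$$
\mathbb E[\text{cost}]\le O(\alpha m^2\sqrt n)\,\mathcal L+\mathrm{OPT}+\text{const},\qquad \mathcal L\le O(B^3)\,\mathrm{OPT}.
$$

The square root comes from a balance. The reserve costs $\sqrt n$ times the forecast. In layer $(w,\mu)$, a particle holds about $\sqrt n\,\mu$ items and replaces them about once per $w\mu$ units of loss.

### 5.2 Loss of LRR

A *reference* specifies, for each layer, finitely many boosts on regions at given times. Together with the erasures, these define labels $v^*(\sigma)$ starting from zero. The *size* of a boost is its number of prefixes. Let $S_l$ be the total size in layer $l$.

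**Lemma 2.** *Every reference satisfies*

$$
\mathcal L\le2\int\ell_\sigma(v^*(\sigma))\,d\sigma+O(B)\sum_l\tau_lS_l .
$$

*Proof.* Fix a layer, and let $v^k(\sigma)$ be the label produced by the erasures and its first $k$ boosts only. Suppose boost $k+1$, of size $h$, has occurred by time $\sigma$. Then $v^{k+1}(\sigma)$ arises from $v^k(\sigma)$ by boosting those items of its region whose current lease was already open at that boost. These leases are the oldest ones. A random boost therefore makes this transition with probability at least $\omega=(2nU)^{-h}/(U+1)$. Give boost $k+1$ the *charge* $1+\ln(1/(\delta\omega))=O(hB)$, and let $C_l$ be the total charge in layer $l$.

Consider a height-$l$ learner that runs on a finite union $\mathcal A$ of intervals and is frozen elsewhere, with erasures still applied. We prove by induction on $l$ that, for any losses on its labels,

$$
(1-2\delta)^l\int_{\mathcal A}\bar\ell\le\int_{\mathcal A}\ell_\sigma(v^*(\sigma))+\sum_{l'\le l}\tau_{l'}C_{l'}.\tag{6}
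$$

Height zero is trivial. For $l\ge1$, cut $\mathcal A$ into periods at the learner's ticks. We maintain a marked entry with label $v^k$ and weight $p$, starting with $k=0$ and $p=1$. A period is *good* if the reference has made exactly $k$ boosts in this layer throughout the period. Otherwise it is *bad*.

After a complete good period, keep the mark. By (2) and $\ln(1-\delta)\ge-2\delta$,

$$
(1-2\delta)\tau_l\le\tau_l\ln\frac{p_{\rm new}}{p_{\rm old}}+(\text{loss of the marked child in the period}).
$$

After a complete bad period, move the mark to the copy of its snapshot entry with label $v^{k+1}$, and increase $k$. Then $p_{\rm new}\ge\delta\omega p_{\rm old}$, so

$$
\tau_l\le\tau_l\ln\frac{p_{\rm new}}{p_{\rm old}}+\tau_l\cdot(\text{charge of that boost}).
$$

A final incomplete good period obeys the first inequality with its actual loss on the left. A final incomplete bad period has loss at most $\tau_l$. We charge it to the next boost and ignore its weight change.

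The index $k$ never passes the reference, so each boost is charged at most once. The logarithms telescope to a nonpositive number. Because of the snapshots, the marked child has run exactly on the good periods. In those periods its parent's label equals the reference label. Applying the induction hypothesis to this child proves (6). Finally, $(1-2\delta)^m\ge1/2$. □

Call a lease *used* if the optimal schedule holds its item at some step in it. For a used lease, the optimum either launches the item in this or the preceding lease, or holds it throughout the preceding lease. Hence

$$
\sum_{\text{used leases}}s_u\le2\,\mathrm{OPT}.\tag{7}
$$

Let $Y^*(t)$ be the set of items whose current lease is used.

**Lemma 3.** *There is a reference that covers $Y^*(t)\setminus H$ in line 3 of every step and has $\sum_l\tau_lS_l=O(B^2)\,\mathrm{OPT}$. The mass it adds to non-heavy items, weighted by $s_u$, also totals $O(B^2)\,\mathrm{OPT}$.*

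*Proof.* Just before line 3, put $Y=Y^*(t)\setminus H$. In each layer $l=(w,\mu)$, keep boosting on any region $R$ made of $h\ge1$ class-$w$ prefixes such that

$$
k:=|Y\cap R|\ge h\mu\quad\text{and}\quad v_l^*(R\setminus H)<k/2.\tag{8}
$$

Such a boost hits at least $k/2$ used leases whose coordinate is below one. A coordinate reaches one after $O(B)$ boosts. There are $O(B)$ values of $\mu$, so (7) bounds the sum of $wk$ over all boosts by $O(B^2)\,\mathrm{OPT}$. Each boost has $\tau_lh\le wk$ and adds mass at most $k/2+1\le2k$ outside $H$. This proves both cost bounds.

For coverage, fix a region $R$ that meets $Y$. Assign each item of $Y\cap R$ to one prefix of $R$ containing it. Place a class-$w$ prefix in layer $(w,\mu)$ if it receives between $\mu$ and $2\mu-1$ items. Some layer $l=(w,\mu)$ then has $h$ prefixes with $2h\mu\ge|Y\cap R|/m$.

Call one of these prefixes *deep* if it contains an item with $\xi^\mu_u>0$. Its chain must have removed a full $\mu$ units from inside the prefix. So if at least $h/2$ prefixes are deep, then $\xi(R)\ge h\mu/2$.

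Otherwise, the $h'\ge h/2$ other prefixes form a region $R'$ with $|Y\cap R'|\ge h'\mu$. Since (8) no longer holds, $v_l^*(R'\setminus H)\ge h'\mu/2$. Also $\theta^\mu=1$ on $R'\setminus H$. In both cases,

$$
z(R)\ge h\mu/4\ge|Y\cap R|/\rho.\qquad\square
$$

**Theorem 1.** $\mathcal L=O(B^3)\,\mathrm{OPT}$.

*Proof.* Apply Lemma 2 to the reference of Lemma 3. Its service losses total at most $\sum_tg_t(Y^*(t))\le\mathrm{OPT}$.

Within a lease, a forecast grows by a factor of at most $80U^2$. The lease therefore has $O(Bms_u/\eta)$ penalty rounds, all starting while its item is non-heavy. They cost the reference $O(B)s_u$ times the mass added to that item while non-heavy. By Lemma 3, these costs total $O(B^3)\,\mathrm{OPT}$, as does the last term in Lemma 2. □

### 5.3 Rounding Gap of RBP

**Lemma 4.**

1. *Each particle always has the learner's path distribution.*
2. *Its expected number of jumps of height at least $l$ is at most $2\mathcal L/\tau_l$.*
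3. *Each unit-time run adds to $\mathcal L$ at least half of the mean loss at its start.*

*Proof.* For a path with probability $P$, let $\bar\ell_l$ be the mean loss of its height-$l$ learner. Thus $\bar\ell_0$ is its own loss. Equation (2) and summation by parts give

$$
\frac{dP}{d\sigma}=P\sum_l\frac{\bar\ell_l-\bar\ell_{l-1}}{\tau_l}=P\sum_l\Big(\frac1{\tau_l}-\frac1{\tau_{l+1}}\Big)(\bar\ell_l-\bar\ell_0).\tag{9}
$$

This is the particle's forward equation. The two distributions also change identically at ticks, which proves part 1.

Jumps of height at least $l$ that are not caused by ticks number $\mathcal L/\tau_l$ in expectation. Let $N_l$ be the expected number of height-$l$ ticks on the particle's path, and put $Z=\delta\sum_l\tau_lN_l$. Tick jumps of height at least $l$ number at most $Z/\tau_l$ in expectation.

The height-$l$ clock on the particle's path gains $\mathcal L$ continuously in expectation. It gains at most $\tau_l$ at each higher jump and loses $\tau_l$ at each of its ticks. Hence $\tau_lN_l\le2\mathcal L+Z$. Summing gives $Z\le(2\mathcal L+Z)/4$, so $Z\le\mathcal L$. This proves part 2.

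In a unit-time run, each learner on an initial path ticks at most once. By (9), the path retains at least the fraction $e^{-\eta/\tau_1}(1-\delta)^m\ge1/2$ of its probability. This proves part 3. □

By part 3, a penalty round adds at least $\eta q_u/(2m)$ to $\mathcal L$. This is half of the increase in $s_uq_u$. A non-dormant item has $q_u\le2(q_u-q_{\rm lo})$. Summing over the leases that cease to be dormant gives

$$
\Phi:=\sum s_uq_u^{\rm final}\le4\mathcal L.\tag{10}
$$

**Lemma 5.** *The sets $Q$ have expected operating and launch cost $O(\alpha m^2\sqrt n)\,\mathcal L$.*

*Proof.* Heavy items cost at most $3\Phi/q_{\rm hi}$. By (4), light items have $\mathbb E\psi_u\le3\sqrt n\,q_u$, so their expected operating cost is at most $6\alpha\sqrt n\,\Phi$.

Write $\|v\|=\sum_us_u|v_u|$. The remaining expected launch cost is at most $\alpha$ times the expected variation of $\psi$ in this norm. The variation of $\xi$ is at most $2\sqrt n\,\Phi$.

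We claim that $\xi\mapsto\xi^\mu$ is nonexpansive. Removal along one chain is coordinatewise monotone, and raising its input raises the total remainder by at most the same amount. Comparing two inputs with their coordinatewise maximum shows that this removal is nonexpansive in $\ell_1$. Each chain lies in one class, so the claim follows by composition.

Fix a particle and a layer $l=(w,\mu)$, and compare consecutive decisions. If a jump of height at least $l$ occurs between them, $\hat v_l$ moves by at most $2\kappa\tau_l$. By Lemma 4, these moves total at most $4\kappa\mathcal L$ in expectation.

Otherwise, $v_l$ changes only by erasures. Scaling into a ball is 2-Lipschitz, so it suffices to bound the movement of $\tilde v_l$. Suppose that $u$ is light at both decisions and in the same lease. By (4), the expected change in its coordinate is at most

$$
q_u(t)\,|\theta^\mu_u(t)-\theta^\mu_u(t-1)|\le\frac{|\xi_u^\mu(t)-\xi_u^\mu(t-1)|+|\xi_u(t)-\xi_u(t-1)|}{\sqrt n}.
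$$

Weighted by $s_u$, these terms total at most $4\Phi$. Every other change occurs on entering the first or leaving the last light step of a lease. By (4), these changes total at most $2\Phi$.

The expected variation of $\psi$ is therefore $O(\sqrt n\,\Phi+m\kappa\mathcal L+m\Phi)$. Now apply (10). □

**Lemma 6.** *Each step is unsafe with probability at most $\varepsilon:=4nU2^{-\Lambda}$, even conditioned on the whole trajectory of any one particle.*

*Proof.* The chains remove at most $n\mu$ units of reserve. By (4), the expected mass of $\tilde v_l$ is thus at most $\sqrt n\,\mu$. By Markov's inequality, some layer needs scaling with probability at most $1/8$. A positive $V_u$ is at least $1/U$, so some dormant item has $V_u>0$ with probability at most $2U^2q_{\rm lo}\le1/20$. A particle is therefore usable with probability at least $3/4$.

Leave out the conditioned particle, and let $G$ be the usable ones among the rest. Hoeffding's inequality gives $|G|\ge r/2$, except with probability $e^{-r/32}\le2^{-\Lambda}$.

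For a light item, the sum of $V_u/m\in[0,1]$ over the remaining particles has mean at most $rq_{\rm hi}/m\le\Lambda/6$. By Chernoff's bound, all these sums are at most $\Lambda$, except with probability $U2^{-\Lambda}$.

Assume both events, and let $\bar z$ be the average coverage vector over $G$. It vanishes on $H$, and

$$
\bar z\le\psi,\qquad \bar z_u\le\frac1{100\rho}+\frac{2m\Lambda}r\le\frac1{4\rho}.\tag{11}
$$

Let $M=\{u:\alpha\bar z_u<1\}$. Consider a region $R$ of $h$ prefixes with $\bar z(R\cap M)\ge h/(2\rho r)$. The number of $u\in R\cap M$ with $\zeta_u\le\alpha\bar z_u$ has mean $\alpha\bar z(R\cap M)\ge8h\Lambda$. It falls below half its mean with probability at most $e^{-h\Lambda}$. There are at most $(nU)^h$ such regions. Hence none of these counts falls below half its mean, except with probability $2nU2^{-\Lambda}$.

We now verify (5) for arbitrary covered sets $Y_a$ and an arbitrary region $R$. Delete prefixes from $R$ as long as its intersection with $\bigcup_aY_a$ is unchanged. If none remains, (5) is trivial. Otherwise, each of the $h$ remaining prefixes has a private item of this union. Therefore

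$$
\chi:=\frac1{|G|}\sum_a|Y_a\cap R|\ge\frac hr,\qquad \bar z(R)\ge\frac\chi\rho .
$$

If $\bar z(R\setminus M)\ge\chi/(2\rho)$, then (11) gives at least $2\chi$ items in $R\setminus M$, all belonging to $Q\setminus H$. Otherwise $\bar z(R\cap M)\ge\chi/(2\rho)$, and the sampling bound gives at least $\alpha\chi/(4\rho)\ge2\chi$ such items. □

**Theorem 2.** *EdgeTracker has expected cost at most $O(\alpha m^2\sqrt n)\,\mathcal L+\mathrm{OPT}$ plus a constant depending only on the profile.*

*Proof.* In a safe step, choose each $Y_a$ to attain (3). By (5), Lemma 1 and convexity,

$$
g_t(Q)\le\frac1{|G|}\sum_{a\in G}g_t(H\cup Y_a)\le\frac2r\sum_{\text{particles}}\ell_t .
$$

By Lemma 4, the expected service cost of safe steps is at most $4\mathcal L$. Lemma 5 bounds the other costs of following $Q$. By independence, following the fallback in unsafe steps costs at most $\varepsilon\,O(U^2)\,\mathrm{OPT}$ plus a constant.

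It remains to pay for changes between the two modes, each costing at most $U\max_us_u$. The initial state is safe, so it suffices to count changes from safe to unsafe twice.

Such a change requires a penalty round, the end of a non-dormant lease, or a particle jump. Indeed, erasing a dormant coordinate affects neither $Q$ nor any usable particle. Events of the first two kinds are deterministic, and number at most $4m\mathcal L/(\eta q_{\rm lo})$. For jumps, apply Lemma 6 conditioned on the jumping particle. The expected cost of mode changes is at most

$$
2U\max_us_u\cdot\varepsilon\Big(\frac{4m}{\eta q_{\rm lo}}+\frac{2r}{\tau_1}\Big)\mathcal L\le\Lambda\,2^{O(B)-\Lambda}\mathcal L .
$$

For large $C_0$, this is at most $\mathcal L$, and also $\varepsilon\,O(U^2)\le1$. □

### 5.4 The Overall Competitive Ratio

**Theorem 3.** *For every profile as in Section 3.1, EdgeTracker is feasible in every slot and is $O(\sqrt I\log^{17}(2IJ\Delta))$-competitive for $\mathsf P$ against an oblivious adversary.*

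*Proof.* Every decision is a set of available instances, and routing by (1) respects all constraints. We have $m=O(B^2)$, $\alpha=O(B^8)$ and $n=O(IB^3)$. Theorems 1 and 2 give the ratio $O(\alpha m^2\sqrt n\,B^3)=O(\sqrt I\,B^{17})$. □

## 6 Lower Bounds

### 6.1 Reduction from Online Covering

Our instances have $E_j=s_j=1$, with $V$ *variable* models and $V_0$ *auxiliary* models. A *clause* is a set of variables. A slot with zero prices *enforces* a clause if two conditions hold. Its service cost is positive whenever no model of the clause runs, and it is zero whenever one of them runs together with all auxiliary models.

**Lemma 7.** *Consider a finite distribution on sequences of enforceable clauses, where each sequence can be hit by $C^*$ variables. Suppose every deterministic online algorithm that hits the clauses by irrevocable purchases buys at least $C$ variables in expectation. Then every randomized algorithm for $\mathsf P$ has ratio at least $C/(C^*+V_0)$.*

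*Proof.* Repeat each enforcing slot so often that missing its clause throughout costs at least $V$. Given a provisioning algorithm, buy each variable when it is first launched, and buy all variables if a clause is missed throughout. The number bought is at most the algorithm's cost. The optimum pays at most $C^*+V_0$.

To overcome the additive constant, concatenate independent copies, separated by a slot with no demand and unit prices. Keeping an instance through that slot costs as much as relaunching it, so each copy may be assumed to start empty. Yao's principle completes the proof. □

### 6.2 The Square Root Is Necessary

**Theorem 4.** *There are profiles with $J=I$, $K=1$ and $\Delta=1$ on which every randomized algorithm has competitive ratio $\Omega(\sqrt I)$.*

*Proof.* For large $V$, the proof of [8, Theorem 1.2] gives a distribution on clause sequences with $C^*\le\sqrt V$ and $C=\Omega(V)$. It suffices to enforce every clause with $V=I-1$ and one auxiliary model, the *hub*.

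Set all capacities, works, latencies and latency limits to one. Application $0$ is lossless only on the hub. Application $i\ge1$ is lossless on the hub and on variable $i$. All other losses and all outsourcing costs are one.

For a clause $S$, give demand $1/V$ to each application in $S$, and demand $1-(|S|-1)/V$ to application $0$. The total exceeds the hub's capacity by $1/V$. The excess can be served without loss exactly when a model of $S$ runs. □

### 6.3 The Dependence on the Range Is Necessary

**Theorem 5.** *For every large $I$, there is a profile with $J$, $K$ and $\log\Delta$ polynomial in $I$ on which every randomized algorithm has competitive ratio at least $I/\operatorname{polylog}I$.*

*Proof.* The symbols introduced below are local to this proof.

*Enforcing any clause of size at most $F=I-1$.* Let $M=4V$ and $L_i=2$. Configuration $0$ has work one and latency one. Configuration $k\in\{1,\dots,V\}$ has work $M^k$ and latency $2+M^{-k}$. The auxiliary models are a hub of capacity $FM^{2V}$ and a private model for each application $1,\dots,F$. Every model except the hub has capacity one.

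Application $0$ is lossless only in configuration $0$ on the hub. Application $i\ge1$ is lossless in configuration $0$ on its private model, and in configuration $k\ge1$ on the hub or on variable $k$. All other losses and all outsourcing costs are one.

For a clause $\{j_1,\dots,j_F\}$, with repetitions allowed, set $A_i=1+M^{j_i}$. Choose $A_0$ to leave $\sum_iM^{2j_i}-1$ units of hub capacity. Application $i$ can serve one request privately and the rest in configuration $j_i$, meeting its latency limit exactly. A running model of the clause absorbs the one excess unit of work.

Conversely, suppose a routing has zero cost while no model of the clause runs. Give a request of application $i$ in configuration $k\ge1$ the value $2M^{j_i}-M^{2j_i-k}$. The application has at least $M^{j_i}$ such requests, and their excess latencies $M^{-k}$ total at most one. Their values therefore total at least $M^{2j_i}$.

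A request's value never exceeds its work $M^k$. If $k\ne j_i$, it is at most $2/M$ times that work. The total value is thus at most $\sum_iM^{2j_i}-1+2V/M$, a contradiction.

*A hard distribution with short clauses.* For large $Z$, put $h=\lceil\log_2Z\rceil$ and $D=\lceil\log Z/\log h\rceil$. Take a field $\mathbb F$ with $r+1$ elements, where $Dh\le r\le2Dh$. The space $\mathbb F^D$ has $N$ points, with $Z\le N\le Z^{O(1)}$. Let $\Sigma$ be the smallest vector space over $\mathbb F$ with $|\Sigma|\ge2Z^r$, and put $k=\lceil\log_2|\Sigma|\rceil+2$. Both $r$ and $k$ are polylogarithmic in $Z$.

Give each point $k$ groups of $16Z$ variables. Encode each symbol of $\Sigma$ by one variable per group, so that any $q\le Z$ symbols together use at least $qk/2$ variables. A random encoding fails on given $q$ symbols with probability at most $2^{qk}16^{-qk/2}=2^{-qk}$. Since $\sum_{q\ge1}(|\Sigma|2^{-k})^q<1$, a suitable encoding exists.

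Fix distinct points $o_1,\dots,o_Z$ in a grid of side $h$, and draw independent uniform secrets $\beta_1,\dots,\beta_Z\in\Sigma$. Interpolation gives a polynomial map $P:\mathbb F^D\to\Sigma$ of degree below $r$ with $P(o_t)=\beta_t$. Any assignment of symbols to the $r$ other points of a line through $o_t$ *decodes*, by interpolation, to one symbol at $o_t$.

In round $t$, consider each of the $\nu=(N-1)/r$ lines through $o_t$. Present every clause on the variables of its $r$ other points that meets the encoding of every assignment decoding to $\beta_t$. Each clause has at most $16Zkr$ variables. The encoding of $P$ hits them all, so we may take $C^*=Nk$.

After the round, the algorithm owns the encoding of such an assignment on every line. Otherwise, the line's unbought variables would form a presented clause that it has missed.

The *list* of a point consists of the symbols whose encodings are fully bought there. Let $\Psi$ be the sum of the list sizes, each capped at $Z$. The algorithm has bought at least $k\Psi/2$ variables.

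At the start of round $t$, all but at most $\Psi/Z$ of the lines have $r$ lists of size below $Z$. The lists on such a line decode to at most $Z^r\le|\Sigma|/2$ symbols. Since $\beta_t$ is independent of the earlier rounds, one of these lists must grow with probability at least $1/2$. The lines are disjoint apart from $o_t$, so summing over lines and rounds gives

$$
\mathbb E\Psi_{\rm final}\ge\frac Z2\Big(\nu-\frac{\mathbb E\Psi_{\rm final}}Z\Big).
$$

Hence $\mathbb E\Psi_{\rm final}\ge Z\nu/3$, and we may take $C=kZ\nu/6$.

Use $F=16Zkr$ and $V_0=F+1$. Lemma 7 gives the ratio $\Omega(Z/r^2)$. For a given $I$, choose the largest $Z$ with $F<I$ and add idle applications. Then $Z\ge I/\operatorname{polylog}I$, while $V=16ZkN$ and $\log\Delta=O(V\log V)$ are polynomial in $I$. □

## 7 Conclusion

For polynomially many models and polynomial numerical range, the worst-case randomized competitive ratio of edge DNN inference serving is $\sqrt I$, up to polylogarithmic factors. This holds with exact capacity and latency constraints and arbitrary prices. For unbounded range, no guarantee that is polylogarithmic in $J$ can be polynomially smaller than $I$.

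We have not optimized the logarithmic exponent, and EdgeTracker is not computationally efficient. Some inefficiency is to be expected: already in online set cover with $V$ sets, polynomial memory forces the ratio $\Omega(V/\log V)$ [8]. It remains open whether per-request deadlines, in place of average latency, allow a square-root bound independent of $\Delta$.
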